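# Capture of a Robbins-Monro Algorithm by a Singularity, with Monotone and Non-Monotone Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a scalar deterministic Robbins-Monro recursion with bounded errors can converge, from a set of starting values of positive measure, to a point $a$ near which its function behaves like $\operatorname{sgn}(\theta-a)|\theta-a|^{-\beta}$. Under mild regularity assumptions, some sequence of vanishing, non-summable weights achieves this if and only if $\beta<1$. Nonincreasing weights obey an exact series test, which can be met only if $\beta\le(\sqrt5-1)/2$. Between these two orders, convergence to the singularity is therefore possible but requires non-monotone weights. We also show that, under the Kushner–Clark condition, almost every bounded output converges to a zero when the zeros are simple and the only singularities are finitely many of this kind with $\beta\ge1$.

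## 1 Introduction

The subject of this note is the scalar recursion

$$\theta_t=\theta_{t-1}-\delta_tf(\theta_{t-1})+\delta_tw_t,\quad t\ge1,\tag{1}$$

whose weights and errors are fixed real sequences satisfying

$$\delta_t\ge0,\qquad \delta_t\to0,\qquad \sum_t\delta_t=\infty,\tag{2}$$

$$\sup_t|w_t|<\infty.\tag{3}$$

Where stated, we also impose the Kushner–Clark condition

$$\lim_{t\to\infty}\max\Big\{\Big|\sum_{u=t}^v\delta_uw_u\Big|:\sum_{u=t}^v\delta_u\le\tau\Big\}=0\quad\text{for every }\tau>0.\tag{4}$$

Building on lemmas in Derevitzkiĭ and Fradkov (1981), Findley (2002) proved a convergence result that permits both singular functions and non-monotone weights. Assume (2)–(4). Suppose that $f$ is $C^1$ on a bounded open set which $\theta_t$ enters infinitely often, and that no cluster point of $\theta_t$ lies on the boundary of this set. Then every cluster point is a zero of $f$, and $\theta_t$ converges if the set contains finitely many zeros.

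The boundary hypothesis keeps the singularities out of play, and monotonicity of the weights is then irrelevant. We ask what happens without it. Can a singularity be the limit, and does monotonicity matter?

Call $a$ an *attracting singularity of order* $\beta>0$ if, near $a$,

$$f(\theta)=\operatorname{sgn}(\theta-a)|\theta-a|^{-\beta}\varphi_1(\theta)+\varphi_2(\theta),\tag{5}$$

where $\varphi_1,\varphi_2$ are $C^2$ and $\varphi_1(a)>0$. Examples are odd-order poles of rational functions with positive leading coefficient, and the singularities of the derivatives of $\log|\theta|$ and of $|\theta|^{1-\beta}$, $\beta<1$. Nearby solutions of $\dot\theta=-f(\theta)$ reach $a$ in finite time. The recursion instead overshoots, and an iterate within $\delta_t^{1/\beta}$ of $a$ is thrown a distance of order one or more. We say that $a$ *captures* the recursion if, for some time $s$, the values of $\theta_s$ that lead to $\theta_t\to a$ form a set of positive Lebesgue measure.

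Under the regularity assumptions of Section 2, parts (a) and (b) of our Proposition show that capture occurs for some weights if and only if $\beta<1$. Part (c) gives the exact condition for nonincreasing weights, which can be met if and only if $\beta\le(\sqrt5-1)/2$. For example, gradient descent on $|\theta|^{1/4}$ with nonincreasing weights satisfying (2) converges to the minimizer only from a null set. With suitable square summable, non-monotone weights, it does so from almost every point. Part (d) shows that, under (4) and for simple zeros, Findley's boundary hypothesis can be dropped at attracting singularities of order at least one, for almost every initial value.

The general convergence theorems of Nevel'son and Has'minskiĭ (1976) and Benaim (1996) exclude such functions. The closest work we know concerns constant weights. For $f(\theta)=1/\theta$ and $w_t=0$, (1) then iterates Boole's transformation; see Adler and Weiss (1973) and, for several poles, Steinerberger (2024). Our treatment of simple poles perturbs the classical fact that this transformation preserves the Cauchy family (Letac, 1977). Outmezguine and Levi (2024) illustrate numerically the failure of gradient descent at a cusp.

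Coates, Luzzatto and Mubarak (2022) study interval maps with neutral fixed points and singularities. They show that the absolutely continuous invariant measure is finite exactly when certain products of exponents are less than one. The corresponding product here is $\beta(1+\beta)$, so the critical order in (c) is the one their work suggests. Our main finding is that non-monotone weights move the critical order to one. The distortion estimates we use are time-dependent versions of an argument going back to Rényi (1957).

## 2 The Proposition and Lemmas

Let $\Theta\subseteq R$ be open and let $S\subset\Theta$ be finite. We assume that $f$ is $C^2$ on $\Theta\setminus S$, that each point of $S$ is an attracting singularity, and that every level set of $f'$ is null. The last condition holds for every rational function with a pole. Only sequences that remain in $\Theta\setminus S$ are considered.

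For a singularity of order $\beta$, put $\gamma=\beta(1+\beta)$ and

$$\psi(\delta)=\begin{cases}\delta^{1/\gamma-1},&\gamma<1,\\ 1/\log(2+1/\delta),&\gamma=1,\\ 1,&\gamma>1.\end{cases}$$

**Proposition** *Assume (3), and let $a\in S$ have order $\beta$.*

*(a) If $\beta<1$, then $a$ has a neighborhood $U$ with the following property. For every $\varepsilon>0$ there are weights satisfying (2) such that $\theta_t\to a$ for all $\theta_0\in U$ outside a set of measure at most $\varepsilon$. The weights may depend on $f$ and on the errors. They can be chosen so that $\sum\delta_t^p<\infty$ for every $p>1$.*

*(b) If $\beta\ge1$, then $a$ does not capture the recursion for any weights satisfying (2).*

*(c) For nonincreasing weights satisfying (2), $a$ captures the recursion if and only if*

$$\sum_t\delta_t\psi(\delta_t)<\infty.\tag{6}$$

*Such weights exist if and only if $\beta\le(\sqrt5-1)/2$.*

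*(d) Assume (2) and (4), and let all zeros of $f$ be simple. Suppose that all points of $S$ have order at least one, or that the weights are nonincreasing. Then, for almost every $\theta_0$, if $\theta_t$ is bounded and its cluster points lie in $\Theta$, it converges to a zero of $f$ or to a point of $S$. When all orders are at least one, the limit is a zero.*

The lemmas that prove this rest on three observations. We write $C,c'$ for positive constants that may change from line to line.

(i) Steps with $\delta_t=0$ can be deleted. Put $f_t=f-w_t$ and $T_t(x)=x-\delta_tf_t(x)$. Since $T_t'\ne0$ almost everywhere, preimages of null sets under $T_t$ are null. Assertions about null sets may therefore be proved for recursions started at a late time $s$.

(ii) When discussing one singularity, we measure position from it, so that $a=0$. By (3) and (5), there are $c,\rho>0$ such that, for $0<|x|\le\rho$ and all $t$,

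$$c\le\operatorname{sgn}(x)|x|^\beta f_t(x)\le2c.\tag{7}$$

Moreover, the function $g(x)=-xf'(x)/f_t(x)$ satisfies, uniformly in $t$,

$$g\ge\beta/2,\qquad |g-\beta|+|xg'|\le C|x|^{\min(1,\beta)}.\tag{8}$$

Let $U_a=(-\rho,\rho)$. A step from $x\in U_a$ leads to $y=x(1-\lambda)$, where $\lambda=\delta_tf_t(x)/x>0$. Call the step a *crossing* if $\lambda>1$. A crossing has

$$|x|\le\ell_t:=(2c\delta_t)^{1/(1+\beta)},\qquad |y|\le2c\delta_t|x|^{-\beta}.\tag{9}$$

Any other step reduces $|x|^{1+\beta}$ by an amount between $c\delta_t$ and $C\delta_t$. Thus a sequence can leave $U_a$ only by a crossing. A sequence that stays in $U_a$ crosses infinitely often, and it tends to $a$ if the landing points of its crossings do.

(iii) Under (4) we can filter the errors, a standard device (cf. Wang, Chong and Kulkarni, 1996). Define $e_0=0$ and $e_t=(1-\delta_t)e_{t-1}+\delta_tw_t$. This sequence is bounded, so Findley's result for $f(\theta)=\theta$ gives $e_t\to0$. The sequence $\zeta_t=\theta_t-e_t$ satisfies

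$$\zeta_t-\zeta_{t-1}=-\delta_t\{f(\theta_{t-1})-e_{t-1}\}.\tag{10}$$

The first lemma contains the construction behind (a). An exceptionally large weight $\Delta$ sends a distance $r$ to roughly $\Delta r^{-\beta}$, which compresses logarithmic distances when $\beta<1$. We use rare weights on several scales to sharpen a peak in the occupation measure repeatedly, until far throws become negligible compared with elapsed time.

**Lemma 1** *Let $0<\beta<1$ and $0<\varepsilon<1$. There are an integer $N$ and independent, identically distributed weights $\delta_1,\dots,\delta_N$, having a density, such that*

$$0<\delta_t\le\varepsilon,\qquad\sum_{t=1}^N\delta_t\ge1,\qquad E\sum_{t=1}^N\delta_t\le6,$$

*and the following holds. Let $r_0\ge\varepsilon$ and*

$$r_t=|r_{t-1}-\alpha_t\delta_tr_{t-1}^{-\beta}|,\tag{11}$$

*where $\alpha_t\in[1,2]$ is any measurable function of the earlier weights. With probability at least $1-\varepsilon$, no crossing (a step with $\alpha_t\delta_t>r_{t-1}^{1+\beta}$) among these $N$ steps has $r_t>\varepsilon$.*

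**Proof.** We work in large units and rescale at the end. Fix $\nu\in(\beta^2,\beta)$, and choose $n\ge2$ with $\nu\beta^{n-1}\le1-\beta$. For a large parameter $Q$ and $0\le k\le n$, define

$$Y_k=Q^{3^k-1},\qquad \Delta_0=1,\quad\Delta_k=Y_kY_{k-1}^\beta\ (k\ge1),\qquad L_k=(8\Delta_k)^{1/(1+\beta)}.$$

For $k\ge1$, as $Q\to\infty$,

$$Y_{k-1}/L_k\to0,\qquad L_k/Y_k\to0,\qquad\Delta_{k-1}/Y_k\to0.\tag{12}$$

Take an infinite sequence of independent weights as follows. A weight has type $k\ge1$ with probability $p_k=\eta/\Delta_k$, where $\eta\le1/(2n)$ is chosen below. It has type $0$ with the remaining probability $p_0\ge1/2$. A weight of type $k$ is uniform on $[\Delta_k,2\Delta_k]$. Every weight is then at least $1$, and the mean weight is at most $3$.

Given $R\ge1$, put $N=\lceil(RY_n/\varepsilon)^{1+\beta}\rceil$ and suppose $r_0\ge RY_n$. Define

$$m(y)=\sum_{t=0}^{N-1}P(r_t\le y),\qquad H(y)=y^{-\beta}m(y),\qquad H_k(y)=y^{-\beta}m(\min(y,L_k)),$$

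and

$$H^*=\sup_{y\le L_n}H(y),\qquad\Lambda=m(L_0)+L_n.$$

Note that $H_k\le\min(H,H^*)$. The constants below do not depend on $Q,R,\varepsilon,r_0$ or the $\alpha_t$.

*Step 1: occupation bounds.* A step of type $k$ from $r>L_k$ is not a crossing and ends above $r/2>1$. From $r\le L_k$, the displacement is uniform on an interval of length at least $L_k/8$. Hence, for $y\le1$,

$$m(y)\le16y\sum_kp_km(L_k)/L_k.$$

In particular, $H^*<\infty$. Using $m(y)\le ym(L_0)$ for $1\le y\le L_0$, we get

$$H(y)\le16\{m(L_0)+n\eta H^*\}\,y^{1-\beta},\qquad y\le L_0.\tag{13}$$

For $y\ge L_0$, consider $W(r)=\min(r,y)^{1+\beta}$. Only crossings can increase $W$, and a step of type $0$ from $(L_0,y]$ reduces it by at least $1$. Therefore

$$p_0\{m(y)-m(L_0)\}\le y^{1+\beta}+E\sum_{\text{crossings }t\le N}W(r_t).$$

Put $x_k=(\Delta_k/y)^{1/\beta}$. A crossing of type $k$ starts at some $r\le L_k$ and ends below $4\Delta_kr^{-\beta}$. It thus contributes at most

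$$16y^{1+\beta}\min\{1,(x_k/r)^\gamma\}=16\gamma y^{1+\beta}\int_1^\infty1\{r\le x_kv\}\,v^{-1-\gamma}dv.$$

Taking expectations and dividing by $y^\beta$ gives

$$H(y)\le m(L_0)y^{-\beta}+2y+C\sum_{k=0}^np_k\Delta_k\int_1^\infty H_k(x_kv)\,v^{-1-\beta^2}dv,\qquad y\ge L_0.\tag{14}$$

Bound $H_0$ by (13) and the other $H_k$ by $H^*$. The result is $H^*\le C\Lambda+Cn\eta H^*$, with $C$ independent of $\eta$. Fix $\eta$ so that $Cn\eta\le1/2$. Then

$$H^*\le C\Lambda,\qquad H_0(y)\le C\Lambda\min(y^{1-\beta},y^{-\beta}).\tag{15}$$

*Step 2: the peak sharpens.* For $0\le k<n$ and $x>0$, let

$$h_k(x)=\limsup_{Q\to\infty}\ \sup H(xY_k)/\Lambda,$$

where the supremum is over the admissible $r_0$ and $\alpha_t$. Define

$$\mathcal Th(x)=\int_1^\infty h(x^{-1/\beta}v)\,v^{-1-\beta^2}dv,\qquad \phi_\sigma(x)=\min(x^\sigma,x^{-\sigma}).$$

Since $\phi_\sigma(xv)\le v^\sigma\phi_\sigma(x)$ for $v\ge1$,

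$$\mathcal T\phi_\sigma\le(\beta^2-\sigma)^{-1}\phi_{\sigma/\beta},\qquad0<\sigma<\beta^2.\tag{16}$$

Set $y=xY_k$ in (14), divide by $\Lambda$, and use (12) and (15). The term $2y/\Lambda$ tends to zero. So do the summands with index $j>k$, because $H_j(x_jv)\le8H^*y/L_j$. For $j<k$ we have $x_j\to0$, and these summands tend to zero by dominated convergence. For $j=k\ge1$ we have $x_k=x^{-1/\beta}Y_{k-1}$. The reverse Fatou lemma now gives

$$h_k\le C\,\mathcal Th_{k-1},\qquad1\le k<n.$$

Put $\nu_k=\nu\beta^{n-1-k}$. Then $\nu_0\le1-\beta$, and $\nu_k<\beta^2$ for $k\le n-2$. By (15), $H_0\le C\Lambda\phi_{\nu_0}$. This bounds $h_0$ on $(0,L_0]$. For $x\ge L_0$, the same passage to the limit gives $h_0(x)\le x^{-\beta}+C\mathcal T\phi_{\nu_0}(x)$. Thus $h_0\le C\phi_{\nu_0}$, and repeated use of (16) yields

$$h_{n-1}\le C\phi_\nu.\tag{17}$$

*Step 3: the peak takes up time.* We claim that, for large $Q$,

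$$\Lambda/Y_n\le CN/Y_n^{1+\beta}.\tag{18}$$

If $m(L_0)\le L_n$, this follows from (12). Otherwise $m(L_0)\ge\Lambda/2$, so the inequality

$$m(BY_{k-1})\ge c'\Lambda Y_{k-1}^\beta\tag{19}$$

holds for $k=1$, with $B=L_0$.

Suppose (19) holds for some $k\le n$ and some constants $B,c'$. By (15), there is a constant $b>0$ such that $m(BY_{k-1})-m(bY_{k-1})$ is at least half the right side of (19). Put $y_0=B^{-\beta}Y_k/4$ and $B'=4b^{-\beta}$. For large $Q$, a step of type $k$ from $(bY_{k-1},BY_{k-1}]$ ends in $[2y_0,B'Y_k]$.

Call such a step *good* if the next $J=\lfloor y_0^{1+\beta}/12\rfloor$ weights have sum at most $y_0^{1+\beta}/2$. By Markov's inequality, this has conditional probability at least $1/2$. The expected number of good steps up to time $N$ is therefore at least a constant times $p_k\Lambda Y_{k-1}^\beta=\eta\Lambda/Y_k$.

After a good step, the sequence stays in $[y_0,B'Y_k]$ for $J$ steps. No other good step can occur during that time, since $y_0>BY_{k-1}$ for large $Q$. Discarding the last good step, we obtain

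$$m(B'Y_k)\ge J(c'\Lambda/Y_k-1).$$

For $k<n$ we have $\Lambda/Y_k\ge L_n/Y_k\to\infty$, so (19) follows for $k+1$ with new constants. For $k=n$, the bound $m\le N$ gives (18).

*Step 4: conclusion.* A crossing of type $k$ that ends above $RY_n$ starts below $z_k=\{4\Delta_k/(RY_n)\}^{1/\beta}$. The expected number of such crossings, of all types, is at most

$$\sum_kp_km(z_k)\le\frac4{RY_n}\sum_kH(z_k).$$

For $k<n$ we have $z_k\to0$, so $H(z_k)/\Lambda\to0$ by (15). Also $z_n=(4/R)^{1/\beta}Y_{n-1}$. By (17) and (18), for all sufficiently large $Q$ the expected number is at most

$$CR^{-1-\nu/\beta}\Lambda/Y_n\le C\varepsilon^{-1-\beta}R^{\beta-\nu/\beta}.$$

The exponent of $R$ is negative because $\nu>\beta^2$. Choose $R$ to make this bound less than $\varepsilon$, and then choose $Q$.

Finally, multiply all distances by $\varepsilon/(RY_n)$ and all weights by $\{\varepsilon/(RY_n)\}^{1+\beta}$. This preserves (11). The asserted bounds on the weights follow from the definition of $N$ and from $L_n\le Y_n$. ■

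Concatenating these blocks proves (a).

**Lemma 2** *If $\beta<1$, the assertion of (a) holds with $U=U_a$.*

**Proof.** Outside $U_a$, replace $f_t$ by $c\operatorname{sgn}(x)|x|^{-\beta}$. By (7), $r_t=|\theta_t|$ then obeys (11) with weights $c\delta_t$.

Let $\theta_0$ be uniform on $U_a$, and let $\varepsilon<\min(1,\rho)$. For the sequence $c\delta_t$, use successive independent blocks from Lemma 1. Choose the parameter $\varepsilon_j\le2^{-j}\varepsilon$ of block $j\ge1$ so small that its starting distance is below $\varepsilon_j$ with probability at most $2^{-j}\varepsilon$. This is possible because that distance is almost surely positive.

With probability at least $1-2\varepsilon$, no crossing in any block $j$ lands farther than $\varepsilon_j$ from $a$. On this event the sequence stays in $U_a$, where $f_t$ is unchanged, and it tends to $a$ by (ii).

The weights always satisfy (2). For $p>1$,

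$$E\sum_t(c\delta_t)^p\le6\sum_j\varepsilon_j^{p-1}<\infty.$$

By Fubini's theorem, some realization of the weights has all these sums finite and gives convergence for a proportion at least $1-2\varepsilon$ of $U_a$. Since $\varepsilon$ was arbitrarily small, (a) follows. ■

We turn to (b), beginning with the borderline order.

**Lemma 3** *A singularity of order one does not capture the recursion for any weights satisfying (2).*

**Proof.** After rescaling the weights, $f_t(x)=1/x+v_t(x)$ on $U_a$, where the $v_t$ are uniformly bounded and uniformly Lipschitz. Fix a late step, with weight $\delta$, and put

$$B(x)=x-\delta/x,\qquad\chi_\sigma(x)=\frac{\sigma}{x^2+\sigma^2},\qquad\sigma'=\sigma+\delta/\sigma.$$

Direct calculation gives

$$\frac{\chi_\sigma(x)}{B'(x)}=\omega(x)\chi_{\sigma'}(B(x)),\qquad\omega(x)=\frac{\sigma^2x^2+\delta^2}{(\sigma^2+\delta)(x^2+\delta)},\qquad\omega(x)+\omega(-\delta/x)=1.$$

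A point $y$ has at most one preimage under $T_t$ in each half of $U_a$. If it has two, $x_+$ and $x_-$, subtracting their equations and dividing by $x_+-x_-$ gives $x_+x_-=-\delta(1+O(\delta))$. Hence $\omega(x_+)+\omega(x_-)\le1+C\delta$, uniformly in $\sigma$.

We also have $T_t'=B'(1+O(\delta))$, $T_t=B+O(\delta)$ and $|(\log\chi_{\sigma'})'|\le1/\sigma'$. It follows that

$$\sum_{x\in U_a:\,T_t(x)=y}\frac{\chi_\sigma(x)}{T_t'(x)}\le e^{C\delta(1+1/\sigma')}\chi_{\sigma'}(y).\tag{20}$$

Divide the late steps into blocks of total weight between $1$ and $2$. A density bounded by $1$ and supported in $(-\varepsilon,\varepsilon)\subset U_a$ is at most $2\varepsilon\chi_\varepsilon$. Apply (20) through one block, starting with $\sigma=\varepsilon$ and discarding any mass that leaves $(-\varepsilon,\varepsilon)$.

After accumulated weight $\tau$ we have $\sigma^2\ge2\tau$. The sum of $\delta/\sigma'$ over the block is therefore at most $2$, and the final density is at most $2\varepsilon e^{4C}$. For small $\varepsilon$ this is at most $1/2$. The points that remain in $(-\varepsilon,\varepsilon)$ for $j$ blocks then have measure at most $2\varepsilon2^{-j}$. Let $j\to\infty$ and use (i). ■

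For the remaining assertions we modify $f$ away from the sequences of interest. A *model function* is a function $F$ that is $C^2$ on $R$ apart from finitely many attracting singularities, has $F'<0$ at every zero, and equals $-x$ for large $|x|$. We consider (1) with $F$ in place of $f$, assuming (2), (3) and both of the following:

- Either (4) holds or $F'<0$ wherever it is defined.
- Either all singularities have order at least one (*case P*) or the weights are nonincreasing (*case M*).

Take the intervals $U_a$ disjoint, and let $U$ now denote their union. Start the recursion at a late time $s$ from a standard Cauchy variable. The constants below do not depend on $s$.

Since $F'$ is bounded above, each $T_t$ with $t>s$ maps each interval of the domain of $F$ diffeomorphically onto $R$. Condition on the list of these intervals that contain $\theta_s,\dots,\theta_t$. By induction, $\theta_t$ then has a positive $C^1$ density on the whole of the last interval. Let $D_t$ be the logarithmic derivative of this density, evaluated at $\theta_t$. Then $|D_s|\le1$ and

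$$D_t=\frac{D_{t-1}}{T_t'}-\frac{T_t''}{(T_t')^2},\tag{21}$$

with the derivatives evaluated at $\theta_{t-1}$.

**Lemma 4** *There is a constant $A$ such that, for all large $s$, whenever $\theta_t\in U_a$ and $x=\theta_t-a$,*

$$|1+xD_t|\le1+\beta+A|x|\quad\text{in case P},\qquad |D_t|\le A\delta_t^{-1/(1+\beta)}\quad\text{in case M}.\tag{22}$$

**Proof.** *Steps outside $U$.* We first show that $|D_{t'}|\le A_0(1+|D_t|)$ for a constant $A_0\ge1$ whenever $\theta_t,\dots,\theta_{t'-1}\notin U$.

For small $c'$, the set $G=\{x\notin U:F'(x)\ge-c'\}$ is compact and contains no zero of $F$. Also, $F''$ is bounded outside $U$. Outside $U\cup G$ we thus have $|T_t''|\le C(T_t'-1)$, so (21) gives $|D_t|\le\max(|D_{t-1}|,C)$. A step from $G$ multiplies $\max(|D|,C)$ by at most $1+C\delta_t$. It suffices to bound the total weight of the steps from $G$ during one stay outside $U$.

If $F'<0$ throughout, we can take $G$ empty. Otherwise use (10). Let $G'$ be a compact neighborhood of $G$ containing no zero or singularity, and put

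$$\Psi(x)=\int_{-\infty}^x1_{G'}\operatorname{sgn}F.$$

For a late step from outside $U$, if the segment from $\zeta_{t-1}$ to $\zeta_t$ meets $G'$, then it is short and has direction $-\operatorname{sgn}F$ there. Thus $\Psi(\zeta_t)$ never increases during the stay, and it decreases by at least $c'\delta_t$ at each step from $G$. Since $\Psi$ is bounded, so is the total weight.

*Steps within $U_a$.* Let a step lead from $x$ to $y$. In the notation of (ii), $T_t'=1+g\lambda$. Put

$$z=\frac{y}{xT_t'}=\frac{1-\lambda}{1+g\lambda}\in(-1/g,1),\qquad\tilde g=g-\frac{xg'}{1+g}.$$

Then $1-z=(1+1/g)(1-1/T_t')$. Using $x\lambda'=-(1+g)\lambda$, we find $-xT_t''/T_t'=(1-z)\tilde g$. Hence

$$D_t=\frac{D_{t-1}}{T_t'}+\frac{(1-z)\tilde g}{xT_t'}.\tag{23}$$

Since $|x|T_t'\ge|x|+c'\delta_t|x|^{-\beta}\ge c'\delta_t^{1/(1+\beta)}$, this yields

$$|D_t|\le\max\{|D_{t-1}|,\,C\delta_t^{-1/(1+\beta)}\}.$$

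So (22) is preserved in case M when $A\ge C$.

In case P, rewrite (23) as

$$1+yD_t=z(1+xD_{t-1})+(1-z)(1+z\tilde g).$$

Consider $\Phi(z)=(1+\beta)|z|+(1-z)|1+\beta z|$. On $[0,1]$ it is at most $1+\beta$. On $[-1/\beta,0]$,

$$\Phi(z)=1+2|z|-\beta z^2\le1+1/\beta\le1+\beta.$$

By (8), any remaining value of $z$ is within $C|x|$ of $-1/\beta$, and $|\tilde g-\beta|\le C|x|$. Thus (22) at time $t-1$ implies

$$|1+yD_t|\le1+\beta+A|zx|+C(1-z)|zx|.$$

Because $|zx|=|y|/T_t'$, the last two terms total at most $|y|\{A/T_t'+C(1-1/T_t')\}$. Again (22) is preserved when $A\ge C$.

*Steps leaving $U_a$.* Here $|x|T_t'\ge g|y|\ge\beta\rho/2$, and $|x|\le C\delta_t^{1/\beta}$ by (9). In either case, (22) gives $|xD_{t-1}|\le\beta+3$ once $s$ is large in terms of $A$. By (23), $|D_t|\le A_1$ for a constant $A_1\ge1$ that does not depend on $A$.

Choose $A\ge A_0(1+A_1)$ large enough for the preservation arguments, and then choose $s$. By induction, $|D_t|\le A$ at every entry into an interval $U_a$. This implies (22) at entry, and hence throughout the visit. ■

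For a given singularity, put $\mu_t(\xi)=P(|\theta_{t-1}-a|\le\xi)$.

**Lemma 5** *There is $c_1>0$ such that, with $\xi_t=c_1\delta_t^{1/\beta}$ and $\pi_t=\mu_t(\xi_t)$,*

$$\sum_{t>s}\pi_t\le1.\tag{24}$$

*In case P, $\mu_t(\xi')\le C(\xi'/\xi)^{1+\beta}\mu_t(\xi)$ for $0<\xi\le\xi'\le\rho$. In case M, the density of $|\theta_{t-1}-a|$ varies by at most a constant factor on $(0,\ell_t]$. In both cases, the sequence almost surely either converges to a singularity or eventually stays outside $U$.*

**Proof.** Take $M$ so large that $U\subset(-M,M)$ and no sequence returns to $(-M,M)$ after leaving it. This is possible by (3), since $F(x)=-x$ for large $|x|$. For small $c_1$, a step from within $\xi_t$ of $a$ leaves $(-M,M)$. The events counted in (24) are therefore disjoint.

In case P, (22) shows that, for each conditional density $h$, the function $h(x)|x|^{-\beta}e^{-A|x|}$ is nonincreasing in $|x|$ on its half of $U_a$. In case M, it bounds the oscillation of $\log h$ within distance $\ell_t$ of $a$, because $\delta_t\le\delta_{t-1}$. Summing over the conditioning gives the two comparisons.

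By (9), a crossing that lands at distance at least $\varepsilon$ from $a$ starts within $(2c\delta_t/\varepsilon)^{1/\beta}$ of $a$. For large $t$, its probability is at most $C(\varepsilon)\pi_t$. By (24) and the Borel–Cantelli lemma, there are almost surely finitely many such crossings for every $\varepsilon>0$. The last assertion follows from (ii). ■

For the next two lemmas, take $\rho$ small and extend $f|_{U_a}$ to a model function whose only singularity is $a$ and whose derivative is negative everywhere else. Condition (4) is then not needed. Lemma 6 completes (b) and proves the necessity of (6).

**Lemma 6** *Suppose that $\beta>1$, or that the weights are nonincreasing and (6) fails. Then $a$ does not capture the recursion.*

**Proof.** Consider a crossing at step $t$ that lands in $U_a$. By (ii), its weight plus the weights of the steps before the next crossing is at most

$$Z_t=C\min\{1,(\xi_t/|\theta_{t-1}|)^\gamma\}\,1\{|\theta_{t-1}|\le\ell_t\}.$$

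A dyadic decomposition gives

$$EZ_t\le C\sum_{j\ge0}2^{-j\gamma}\mu_t(\min(2^j\xi_t,\ell_t)).$$

If $\beta>1$, then $\gamma>1+\beta$, and Lemma 5 gives $EZ_t\le C\pi_t$. If the weights are nonincreasing, then, since $\ell_t/\xi_t$ is a constant multiple of $\delta_t^{-1/\gamma}$, Lemma 5 gives

$$EZ_t\le C\pi_t\sum_{j\ge0}2^{-j\gamma}\min(2^j,\delta_t^{-1/\gamma})\le C\pi_t/\psi(\delta_t).$$

In both cases, (24) shows that $\sum\psi(\delta_t)Z_t<\infty$ almost surely.

In both cases, also, $\psi(\delta_t)$ is nonincreasing and $\sum\delta_t\psi(\delta_t)=\infty$. For a sequence that stays in $U_a$, the sum $\sum\psi(\delta_t)Z_t$ dominates a tail of this divergent series. Such sequences therefore have probability zero, and (i) finishes the proof. ■

**Lemma 7** *If the weights are nonincreasing and satisfy (2) and (6), then $a$ captures the recursion.*

**Proof.** By the proof of Lemma 5, the probability of ever leaving $U_a$ is at most $C\sum_{t>s}\pi_t$, and almost every sequence that stays in $U_a$ tends to $a$. Since $P(\theta_s\in U_a)$ is a positive constant, it suffices to prove that $\sum_{t>s}\pi_t\to0$ as $s\to\infty$.

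Conditions (2) and (6) force $\gamma\le1$. Lemma 5 gives

$$\pi_t\le C\delta_t^{1/\gamma}\mu_t(\ell_t)\le C\delta_t^{1/\gamma},\tag{25}$$

which settles the case $\gamma<1$.

Let $\gamma=1$. Call $t$ *regular* if $\delta_u\ge\delta_t^2$ for every $u>t$ with $\sum_{t<v<u}\delta_v\le\sqrt{\delta_t}$. Among the indices with $\exp(-2^{j+1})<\delta_t\le\exp(-2^j)$, those from the first irregular one onward have total weight at most $2\exp(-2^{j-1})$. The irregular weights are thus summable. By (25), their contribution to $\sum_{t>s}\pi_t$ tends to zero.

Now let $t$ be regular, and suppose $|\theta_{t-1}|=X\ell_t$ with $\sqrt{\delta_t}\le X\le c_2$, where $c_2$ is a small constant. Step $t$ is then a crossing, $|\theta_t|^{1+\beta}$ is comparable to $\delta_t/X$, and $\theta_t\in U_a$. The next crossing starts within $\ell_t$ of $a$. By (ii), the intervening steps have total weight at least $c'\delta_t/X$. By regularity, they contribute at least $c'\psi(\delta_t)\delta_t/X$ to the series (6).

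By Lemma 5 and (25), the expected contribution is at least

$$c'\psi(\delta_t)\,\delta_t\,\mu_t(\ell_t)\int_{\sqrt{\delta_t}}^{c_2}\frac{dX}X\ge c'\pi_t.$$

The intervening stretches belonging to different crossings are disjoint. Hence the sum of $\pi_t$ over regular $t>s$ is at most $C\sum_{u>s}\delta_u\psi(\delta_u)$, which tends to zero. ■

Condition (6) holds for $\delta_t=1/t$ when $\gamma<1$, and for $\delta_t=1/\{t\log(t+1)\}$ when $\gamma=1$. It contradicts (2) when $\gamma>1$. This completes (c). Only (d) remains.

**Lemma 8** *Under the hypotheses of (d), for almost every $\theta_0$, a bounded sequence with cluster points in $\Theta$ converges to a zero of $f$ or to a point of $S$.*

**Proof.** Such a sequence eventually lies in one of countably many compact sets $\Gamma\subset\Theta$, each a finite union of intervals whose endpoints are neither zeros nor singularities. Each $\Gamma$ contains finitely many zeros.

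Suppose a zero $\bar\theta$ with $f'(\bar\theta)>0$ is a cluster point. Take $\varepsilon$ small and $t$ large. By (10), a step of $\zeta_t$ from within $2\varepsilon$ of $\bar\theta$ has length less than $\varepsilon$, and it points toward $\bar\theta$ if its starting distance is at least $\varepsilon$. Hence $\zeta_t$ eventually stays within $2\varepsilon$ of $\bar\theta$. It follows that $\theta_t\to\bar\theta$.

Otherwise, for some large integer $j$, the sequence eventually lies in the set $\Gamma'$ obtained by removing from $\Gamma$ the open intervals of radius $1/j$ about these zeros. The restriction of $f$ to $\Gamma'$ extends to a model function. Indeed, in a gap where the sign must change from negative to positive, insert an attracting singularity of order one. Where it must change from positive to negative, insert a simple zero.

By Lemma 5 and (i), apart from a null set of initial values, the sequence either converges to a point of $S$ or eventually lies in a compact subset of $\Theta\setminus S$. In the latter case, Findley's result quoted in Section 1 shows that it converges to a zero. ■

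When all orders are at least one, part (b) excludes limits in $S$ for almost every initial value. The Proposition is proved.

**Remark.** For $f(\theta)=c\operatorname{sgn}(\theta)|\theta|^{-\beta}$ with $\beta<1$ and $w_t=0$, no modification of $f$ is needed in Lemma 2. If $\theta_0$ is taken to be Cauchy, the Borel–Cantelli lemma shows that almost surely only finitely many blocks fail. Some sequence of weights therefore gives $\theta_t\to0$ for almost every $\theta_0\in R$. When $(\sqrt5-1)/2<\beta<1$, part (c) shows that sorting these same weights into decreasing order reduces the set of such initial values to a null set.

The weights in (a) come from an existence argument with very widely separated scales, and we claim no useful rate for them. For a rational function with a pole, (d) applies when $\Theta$ is the line with the multiple zeros and the non-attracting poles removed. It makes no assertion about sequences that cluster at those points.
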